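# Universality of closed-loop Nash equilibria in two person linear-quadratic differential games with Markovian jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li and Zhang characterized the closed-loop Nash equilibria of an infinite horizon linear-quadratic (LQ) differential game with Markovian jumps by cross-coupled algebraic Riccati equations (CAREs). We show that the set of equilibrium feedback gains can be as complicated as any real algebraic set, even for one fixed homogeneous game whose coefficients do not depend on the Markov chain. We give two such games. The first has a scalar state, two-dimensional controls, and costs that are convex for each player but not jointly convex. The second has a three-dimensional state, six-dimensional controls and positive definite costs. For either game, every real algebraic set, including the empty set, is polynomially isomorphic to the set of equilibrium gains under a suitable irreducible chain. The chain can be taken arbitrarily close to a uniform one. Deciding closed-loop solvability of either game, with a rational generator as the only input, is complete for the existential theory of the reals. Examples show that a unique equilibrium gain need not be expressible by radicals, and that a doubly exponentially small Riccati residual does not certify solvability.

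## 1. Introduction

Fix a complete probability space carrying an irreducible continuous-time Markov chain $\alpha$ on $\mathcal S=\{1,\dots,D\}$, with generator $\Pi=(\pi_{ij})$ and augmented natural filtration $\mathbb F$. We write $L^2_{\mathcal P}(\mathbb R^m)$ for the $\mathbb F$-predictable $\mathbb R^m$-valued processes $\varphi$ with $\mathbb E\int_0^\infty|\varphi|^2dt<\infty$. The symmetric $n\times n$ matrices are denoted by $\mathbb S^n$, and the maps from $\mathcal S$ to a vector space $\mathbb B$ by $\mathcal D(\mathbb B)$. For $P\in\mathcal D(\mathbb B)$, put $(\Pi P)(i)=\sum_j\pi_{ij}P(j)$.

Two players steer an $\mathbb R^n$-valued state
$$\dot X=AX+B_1u_1+B_2u_2,\qquad X(0)=x,\quad\alpha_0=i. \tag{1}$$
Player $k$ chooses the $\mathbb R^{m_k}$-valued control $u_k$ and pays
$$J_k(x,i;u_1,u_2)=\mathbb E\int_0^\infty\ell_k(X,u_1,u_2)\,dt,\qquad k=1,2, \tag{2}$$
where $\ell_k$ is the quadratic form with symmetric matrix
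$$\begin{pmatrix}Q^k&(S_1^k)^\top&(S_2^k)^\top\\ S_1^k&R^k_{11}&R^k_{12}\\ S_2^k&R^k_{21}&R^k_{22}\end{pmatrix}.$$
All coefficients are constant, so the chain matters only because the players observe it. The games that we construct satisfy the following assumption.

**(H1)** $A$ is Hurwitz. For $k,l\in\{1,2\}$, $Q^k>0$, $S^k_k=0$ and $R^k_{ll}>0$. The matrix $\begin{pmatrix}R^1_{11}&R^1_{12}\\R^2_{21}&R^2_{22}\end{pmatrix}$ is invertible.

Under (H1), the convexity and stabilizability hypotheses of Wu, Li and Zhang [14] hold for every generator. We keep their name for the homogeneous problem.

**Problem (M-GLQ)$^0$.** Find stabilizing strategies $u_k=\Theta_k(\alpha)X+\nu_k$ from which neither player can profitably deviate, whatever the initial pair $(x,i)$.

Definition 1 makes this precise. We call $\Theta=(\Theta_1,\Theta_2)$ the *gain* and $\nu=(\nu_1,\nu_2)$ the *offset*. The set of gains of all such equilibria is denoted by $\mathcal E(\Pi)$.

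Riccati characterizations of closed-loop Nash equilibria are known in many settings. Sun and Yong [11] obtained one for stochastic games on a finite horizon, and Li, Shi and Yong [8] for mean-field games on an infinite horizon. Wu, Li and Zhang [14] treated Markovian jumps, and Wu, Li, Xiong and Zhang [13] added controlled diffusion. For a single controller, the characterization in [14] shows that there is at most one optimal gain. For two players it leads to cross-coupled CAREs, and leaves open when these are solvable and what their solution set looks like.

Complete answers are available for some scalar games without a chain. If each cost is a positively weighted sum of squares of the state and the player's own control, two players have at most three linear feedback equilibria. See Engwerda [6] for continuous time, and [9, 4] for discrete time.

Results of the opposite kind are known for finite games. Datta [5] realized every real algebraic variety, up to a suitable notion of isomorphism, by the totally mixed equilibria of a three-person game. Balkenborg and Vermeulen [1] and Vigeral [12] proved related theorems for equilibrium sets and payoff sets. Schaefer and Štefankovič [10] showed that a constrained equilibrium problem is complete for $\exists\mathbb R$, the class of problems reducible in polynomial time to the existential theory of the reals. Hansen and Sølvsten [7] proved the same for the existence of stationary equilibria in multi-player stochastic games. In all these works the game is built from the target set and grows with it. We know of no earlier universality theorem for LQ games.

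In this paper the dynamics and costs are fixed once and for all. Only the generator of a payoff-irrelevant signal varies; such a signal is a sunspot in the sense of Cass and Shell [3]. Game I has $n=1$ and $m_1=m_2=2$, and its costs are not jointly convex. Game II has $n=3$, $m_1=m_2=6$ and positive definite $\ell_1,\ell_2$. We prove three things.

First, for either game the sets $\mathcal E(\Pi)$ are, up to polynomial isomorphism, exactly the real algebraic sets. This remains true if all jump rates must be within a relative error $\varepsilon$ of $4/D$. So the characterization in [14] cannot be supplemented by any general statement of existence, finiteness, connectedness, smoothness or compactness.

Second, for either game it is $\exists\mathbb R$-complete to decide from a rational generator whether $\mathcal E(\Pi)\neq\emptyset$. In particular, the CAREs cannot be replaced by a polynomial-time test unless $\mathrm P=\mathrm{NP}$, even for a scalar state.

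Third, in Game I the cost pairs of the equilibria with zero offset can form any semialgebraic subset of the plane.

The generators are specially constructed, and we make no claim about generic ones. The main difficulty is that every regime carries the same equations, and regimes interact only through nonnegative rates. We choose the generator so that the sum of the equations over all regimes is a sum of squares. This confines every solution to a prescribed affine subspace, on which the individual equations become the equations of the target set.

Section 2 recalls the Riccati characterization and a normal form for polynomial systems. Section 3 constructs the generators for a reduced system of two equations. Section 4 shows that the CAREs of both games reduce to this system and proves the main theorem. Section 5 contains three examples.

## 2. Preliminary results

Put $B=(B_1,B_2)$, $u=(u_1,u_2)$ and $m=m_1+m_2$. For $\Theta\in\mathcal D(\mathbb R^{m\times n})$ and $P\in\mathcal D(\mathbb S^n)$, let
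$$(\mathcal L_\Theta P)(i)=P(i)[A+B\Theta(i)]+[A+B\Theta(i)]^\top P(i)+(\Pi P)(i).$$
As in [14], $\Theta$ is a *stabilizer* if some $P$ satisfies $P(i)>0$ and $(\mathcal L_\Theta P)(i)<0$ for all $i$. If $\Theta$ is a stabilizer and $\nu\in L^2_{\mathcal P}(\mathbb R^m)$, then the solution of (1) under $u=\Theta(\alpha)X+\nu$ satisfies $\mathbb E\int_0^\infty|X|^2dt<\infty$ [14, Section 2].

**Definition 1.** Let $\Theta$ be a stabilizer and $\nu\in L^2_{\mathcal P}(\mathbb R^m)$. The pair $(\Theta,\nu)$ is a *closed-loop Nash equilibrium* if, for all $(x,i)$ and $k=1,2$, the cost $J_k$ under $u=\Theta(\alpha)X+\nu$ cannot be lowered by replacing $\nu_k$ with another element of $L^2_{\mathcal P}(\mathbb R^{m_k})$. The problem is *closed-loop solvable* if such a pair exists.

This agrees with [14], where Player $k$ may switch to any $u_k\in L^2_{\mathcal P}(\mathbb R^{m_k})$ that keeps $X$ square integrable. Indeed, such a switch is produced by the offset $u_k(t)-\Theta_k(\alpha_{t-})X(t)$.

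The next proposition is the homogeneous case of the main theorem of [14]. We include a short proof in the form we need.

**Proposition 2.** *Suppose $R^1_{11}>0$ and $R^2_{22}>0$. Then $\Theta\in\mathcal E(\Pi)$ if and only if $\Theta$ is a stabilizer and there are $P_1,P_2\in\mathcal D(\mathbb S^n)$ such that, for all $x,i,k$ and with $u=\Theta(i)x$,*
$$\nabla_{u_k}\ell_k(x,u)+2B_k^\top P_k(i)x=0, \tag{3}$$
$$\langle(\Pi P_k)(i)x,x\rangle+2\langle P_k(i)x,Ax+Bu\rangle+\ell_k(x,u)=0. \tag{4}$$
*When this holds, $(\Theta,0)$ is an equilibrium with costs $\langle P_k(i)x,x\rangle$.*

**Proof.** Let $\Theta$ be a stabilizer, and let $\Phi(t)x$ be the state under $u=\Theta(\alpha)X$. If $\mathcal L_\Theta P=0$, Dynkin's formula shows that $\mathbb E\langle P(\alpha_t)\Phi(t)x,\Phi(t)x\rangle$ is constant in $t$. It is also integrable on $[0,\infty)$, so $P=0$. Hence $\mathcal L_\Theta$ is bijective, and (4) has a unique solution $P_k$.

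Define matrices $\Delta_{kl}(i)$ by
$$\Delta_{kl}(i)x=\nabla_{u_l}\ell_k(x,\Theta(i)x)+2B_l^\top P_k(i)x.$$
For any offset $\nu$, apply Dynkin's formula to $\langle P_k(\alpha)X,X\rangle$ on $[0,T]$. Letting $T\to\infty$ along a sequence with $\mathbb E|X(T)|^2\to0$ gives
$$J_k=\langle P_k(i)x,x\rangle+\mathbb E\int_0^\infty\Big[\sum_{l=1}^2\langle\Delta_{kl}(\alpha)X,\nu_l\rangle+\ell_k(0,\nu)\Big]dt. \tag{5}$$
Condition (3) says that $\Delta_{kk}=0$. If it holds and the opponent's offset is zero, the integrand in (5) is $\langle R^k_{kk}\nu_k,\nu_k\rangle\ge0$. Thus $(\Theta,0)$ is an equilibrium with the stated costs.

Conversely, let $(\Theta,\nu)$ be an equilibrium. The process $X-\Phi x$ does not depend on $x$. By (5), adding $h$ to $\nu_k$ therefore changes $J_k$ by
$$\mathbb E\int_0^\infty\langle\Delta_{kk}(\alpha)\Phi x,h\rangle\,dt$$
plus a term independent of $x$. The total change is nonnegative for every $x$, so the displayed term vanishes for all $x$ and $h$. Take $h(t)=\Delta_{kk}(\alpha_{t-})\Phi(t)x$. Right-continuity at $t=0$ then gives $\Delta_{kk}(i)x=0$. ∎

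A *real algebraic set* is the set of common real zeros of finitely many real polynomials. Two such sets are *isomorphic* if there are mutually inverse polynomial maps between them. We say that a set is in *product form* if it is given as
$$Y=\{y\in\mathbb R^d:\ p_j(y)q_j(y)=r_j(y),\ j=1,\dots,\kappa\}, \tag{6}$$
with affine functions $p_j,q_j,r_j$. The following reductions are standard.

**Lemma 3.** *(i) Every real algebraic set is isomorphic to a set in product form. For a system of quadratic equations with integer coefficients, the product form can be computed in polynomial time.*

*(ii) Every semialgebraic subset of $\mathbb R^2$ is the projection of a set in product form onto its first two coordinates.*

**Proof.** (i) Introduce a variable for each monomial whose degree lies between two and the largest degree present. Define it by one equation, as the product of an original variable and the variable of a monomial of lower degree. The original equations then read $0\cdot0=r(y)$ with $r$ affine.

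(ii) Write the set as a finite union of finite intersections of sets $\{g=0\}$ and $\{g>0\}$. Replace each condition $g>0$ by $gz^2-1=0$ with a new variable $z$. Express intersections by sums of squares and unions by products. Then apply the construction in (i). ∎

## 3. The reduced Riccati system

Let $\mathbf 1\in\mathbb R^D$ be the vector of ones, and let $\circ$ denote the entrywise product. This section concerns the system
$$\Pi v=w-4v,\qquad \Pi w=v\circ w+\mathbf 1,\qquad v,w\in\mathbb R^D, \tag{7}$$
whose solution set we denote by $\mathcal R(\Pi)$. With $\Lambda=\Pi+4I$, it is equivalent to
$$w=\Lambda v,\qquad \mathcal Q(v):=(v+4\cdot\mathbf 1)\circ\Lambda v-(\Lambda^2v-\mathbf 1)=0. \tag{8}$$

**Theorem 4.** *Let $Y$ be given by (6), and let $D=8\kappa+14d+26$. There are a $D\times D$ generator $\Pi$ with positive off-diagonal entries and an injective affine map $\iota:\mathbb R^d\to\mathbb R^{2D}$ with the following properties.*

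*(i) $\iota(Y)=\mathcal R(\Pi)$.*

*(ii) For every $y\in\mathbb R^d$, the pair $(v,w)=\iota(y)$ satisfies the first equation in (7). Each entry of $v\circ w+\mathbf 1-\Pi w$ equals $0$ or $\pm(p_jq_j-r_j)(y)$ for some $j$. Moreover, $v(j)=p_j(y)-4$ and $w(j)=q_j(y)$ for $1\le j\le\kappa$.*

*In addition, either one of the following can be arranged.*

*(a) For a given $\varepsilon>0$, $|D\pi_{ij}-4|<\varepsilon$ whenever $i\ne j$.*

*(b) If the coefficients in (6) are rational, then $\Pi$ and $\iota$ are rational and computable in polynomial time. The coefficients of $\iota$ are bounded by a fixed polynomial in $D$ and the largest modulus of a coefficient in (6).*

The proof needs three lemmas. We will take $\Lambda=\Lambda_0+N$, where $\Lambda_0$ has rank two and positive entries, and $N$ is small.

Put $M=D/2=4\kappa+7d+13$. Call the first $M$ regimes *positive* and the others *negative*, and let $e\in\{1,-1\}^D$ record these signs. Fix $0<\rho\le\frac12$ and set
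$$\phi=4\sqrt{\frac{\rho}{1+4\rho^2}}\le2,\qquad \Lambda_0=\frac1D\big(4\,\mathbf 1\mathbf 1^\top+\phi\,\mathbf 1e^\top+\rho\,ee^\top\big). \tag{9}$$
Thus $\Lambda_0\mathbf 1=4\cdot\mathbf 1$ and $\Lambda_0e=\phi\mathbf 1+\rho e$, while $\Lambda_0$ vanishes on $\{\mathbf 1,e\}^\perp$. Define
$$v^\circ=-\frac1{4\rho}\mathbf 1+\frac2{\rho\phi}e,\qquad a^\circ=v^\circ+4\cdot\mathbf 1,\qquad b^\circ=\Lambda_0v^\circ,\qquad c^\circ=\Lambda_0^2v^\circ-\mathbf 1.$$
These vectors are constant on each half of $\mathcal S$. We write $a^\circ_\pm,b^\circ_\pm,c^\circ_\pm$ for their values on the positive and negative regimes.

**Lemma 5.** *(i) We have $b^\circ_+>0$, and $a^\circ_\pm b^\circ_\pm-c^\circ_\pm=\pm\delta$ for some $\delta>0$.*

*(ii) Let $\Lambda=\Lambda_0+N$, where $N$ and $N^\top$ both annihilate $\mathbf 1$ and $e$. If $v=\theta_0\mathbf 1+\theta_1e+h$ with $h\perp\mathbf 1,e$, then*
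$$\frac1D\mathbf 1^\top\mathcal Q(v)=\Big(2\theta_0+\frac{\phi\theta_1}4\Big)^2+\Big(\frac{\rho\phi\theta_1}2-1\Big)^2+\frac1Dh^\top Nh. \tag{10}$$
*The two squares vanish together exactly when $\theta_0\mathbf 1+\theta_1e=v^\circ$.*

**Proof.** We begin with (ii). Note that $\mathcal Q(v)=v\circ\Lambda v-(\Lambda-4I)\Lambda v+\mathbf 1$, where
$$\Lambda v=(4\theta_0+\phi\theta_1)\mathbf 1+\rho\theta_1e+Nh,$$
$$(\Lambda-4I)\Lambda v=\rho\theta_1\big(\phi\mathbf 1+(\rho-4)e\big)+(N-4I)Nh.$$
The range of $N$ is orthogonal to $\mathbf 1$ and $e$. So the left side of (10) equals
$$4\theta_0^2+\phi\theta_0\theta_1+\rho\theta_1^2-\rho\phi\theta_1+1+\frac1Dh^\top Nh.$$
By (9), $\rho=\phi^2/16+\rho^2\phi^2/4$, which gives (10). The squares vanish exactly when $\theta_1=2/(\rho\phi)$ and $\theta_0=-1/(4\rho)$.

For (i), take $N=0$ and $v=v^\circ$. Then $b^\circ=\rho^{-1}\mathbf 1+2\phi^{-1}e$, so $b^\circ_+>0$. The vector $a^\circ\circ b^\circ-c^\circ=\mathcal Q(v^\circ)$ has zero sum by (10), and hence equals $\delta e$ for some $\delta$. Collecting the coefficients of $e$ gives
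$$\delta=-\frac1{2\rho\phi}+\frac2{\rho^2\phi}+\frac{2(4-\rho)}\phi=\frac{(4-\rho)(1+4\rho^2)}{2\rho^2\phi}>0.\qquad ∎$$

Next we give each regime $i$ a *label* $(a_i,b_i,c_i)$. It consists of three linear forms in
$$\eta=(\eta_0,\dots,\eta_d)=(\tau,y)\in\mathbb R^{1+d},$$
and regime $i$ will impose the equation $a_ib_i=c_i$. Linear forms are identified with row vectors. We regard $p_j,q_j,r_j$ as linear forms in $\eta$ by multiplying their constant terms by $\tau$.

The labels depend on a large number $K$ and a matrix $\Gamma\in\mathbb S^{1+d}$. Let $\lambda_k$ and $\mu_k$, $0\le k\le d$, be the rows of $(\Gamma+I)/2$ and $(\Gamma-I)/2$. Then
$$\sum_k(\lambda_k^\top\lambda_k-\mu_k^\top\mu_k)=\Gamma,\qquad \sum_k(\lambda_k^\top\lambda_k+\mu_k^\top\mu_k)=\tfrac12(\Gamma^2+I). \tag{11}$$

The $M$ positive regimes receive the labels below, where $\sigma$ and $\sigma'$ run through $\{1,-1\}$.

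| Group | Labels | Number |
|---|---|---|
| 1 | $(0,0,0)$ and $(\sigma\tau,0,0)$ | $3$ |
| 2 | $(\sigma p_j,\ \sigma'q_j,\ \sigma\sigma'r_j)$, for $1\le j\le\kappa$ | $4\kappa$ |
| 3 | $(\tau/K,\ \sigma K\eta_k,\ \sigma\eta_k)$ and $(-2\tau/K,0,0)$, for $0\le k\le d$ | $3(d+1)$ |
| 4 | $(\sigma K^2\lambda_k,\ -\tau/K^2,\ -\sigma\lambda_k)$ and $(\sigma K^2\mu_k,\ \tau/K^2,\ \sigma\mu_k)$, for $0\le k\le d$ | $4(d+1)$ |
| 5 | $(Mc^\circ_+\tau,\ \tau,\ Mc^\circ_+\tau)$, $\ (M(a^\circ_+-c^\circ_+)\tau,0,0)$ and $(0,(Mb^\circ_+-1)\tau,0)$ | $3$ |

We order them so that regime $j\le\kappa$ has the label $(p_j,q_j,r_j)$. Three negative regimes receive the labels of Group 5 with $a^\circ_-,b^\circ_-,c^\circ_-$ in place of $a^\circ_+,b^\circ_+,c^\circ_+$. The other negative regimes receive $(0,0,0)$.

When $\tau=1$, every label outside Group 2 satisfies $a_ib_i=c_i$ identically in $y$. These labels therefore place no constraint on $y$. Group 1 will force $\tau=1$, and Groups 3–5 produce the relations in the next lemma.

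Let $F,G,H$ be the $D\times(1+d)$ matrices whose $i$th rows are, respectively,
$$a_i-a^\circ(i)\tau,\qquad b_i-b^\circ(i)\tau,\qquad c_i-c^\circ(i)\tau.$$
In what follows, $O(\cdot)$ refers to the operator norm as $K\to\infty$, with $Y$ and $\rho$ fixed.

**Lemma 6.** *The columns of $F,G,H$ are orthogonal to $\mathbf 1$ and $e$. For each $K$, the matrix $\Gamma$ can be chosen so that*
$$F^\top G=0,\qquad F^\top H=-G^\top G. \tag{12}$$
*With this choice,*
$$F^\top F\ge(K^4-O(1))I,\quad G^\top G=2K^2I+O(1),\quad G^\top H=2KI+O(1),\quad H=O(1). \tag{13}$$

**Proof.** The labels in each of Groups 1–4 add up to $(0,0,0)$. On each half of $\mathcal S$, those of Group 5 add up to $M(a^\circ_\pm\tau,b^\circ_\pm\tau,c^\circ_\pm\tau)$. So the rows of $F$, $G$ and $H$ sum to zero on each half, which is the first assertion. It follows that
$$F^\top G=\sum_ia_i^\top b_i-M(a^\circ_+b^\circ_++a^\circ_-b^\circ_-)\,\tau^\top\tau,$$
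and similarly for the other products.

Groups 1–4 contribute nothing to $\sum_ia_i^\top b_i$, because their terms cancel in pairs. The two copies of Group 5 contribute $M(c^\circ_++c^\circ_-)\tau^\top\tau$. Lemma 5(i) now gives $F^\top G=0$.

Apart from Group 5, the only net contribution to $\sum_ia_i^\top c_i$ comes from Group 4, and the only one to $\sum_ib_i^\top c_i$ comes from Group 3. Using (11), we find
$$F^\top H=-2K^2\Gamma+C_1\tau^\top\tau,\qquad G^\top H=2KI+C_2\tau^\top\tau,$$
$$G^\top G=2K^2I+4\sum_jq_j^\top q_j+\big(4(d+1)K^{-4}+C_3\big)\tau^\top\tau.$$
The numbers $C_1,C_2,C_3$ depend only on $M$ and $\rho$. Since $G$ does not depend on $\Gamma$, we may choose
$$\Gamma=\frac{G^\top G+C_1\tau^\top\tau}{2K^2}.$$
This proves (12). It also gives $\Gamma=I+O(K^{-2})$, and hence $H=O(1)$.

Finally, Group 4 alone contributes $K^4(\Gamma^2+I)\ge K^4I$ to $\sum_ia_i^\top a_i$. This gives the bound on $F^\top F$. ∎

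**Lemma 7.** *For all large $K$ there is a $D\times D$ matrix $N=O(1/K)$ such that:*

*(i) $N$ and $N^\top$ annihilate $\mathbf 1$ and $e$;*

*(ii) $NF=G$ and $NG=H$;*

*(iii) if $h\perp\mathbf 1,e$, then $h^\top Nh\ge0$, with equality exactly when $h$ lies in the range of $F$.*

**Proof.** By (13), $F$ and $G$ have full column rank for large $K$. Their left inverses $F^+=(F^\top F)^{-1}F^\top$ and $G^+=(G^\top G)^{-1}G^\top$ satisfy $F^+=O(K^{-2})$ and $G^+=O(K^{-1})$.

By Lemma 6, the span of $\mathbf 1,e$, the range of $F$ and the range of $G$ are mutually orthogonal. Let $E$ be the orthogonal projection onto the orthogonal complement of their sum, and define
$$N=GF^++HG^+-(G^+)^\top H^\top E+K^{-1}E. \tag{14}$$
Since $G=O(K)$ and $H=O(1)$, we have $N=O(1/K)$. Assertions (i) and (ii) follow from the orthogonality relations of Lemma 6.

For (iii), write $h=F\eta+G\zeta+z$ with $z=Eh$. Then $G^+h=\zeta$ and
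$$Nh=G\eta+H\zeta-(G^+)^\top H^\top z+K^{-1}z.$$
Consequently,
$$h^\top Nh=\zeta^\top G^\top G\eta+\eta^\top F^\top H\zeta+\zeta^\top G^\top H\zeta+z^\top H\zeta-\zeta^\top H^\top z+K^{-1}|z|^2.$$
The first two terms cancel by (12), and the fourth and fifth cancel each other. By (13), what remains is at least $K|\zeta|^2+K^{-1}|z|^2$ for large $K$. It vanishes when $\zeta=0$ and $z=0$. ∎

**Proof of Theorem 4.** Take $N$ from Lemma 7, and set $\Lambda=\Lambda_0+N$ and $\Pi=\Lambda-4I$. Then $\Pi\mathbf 1=0$, and
$$D\pi_{ij}=4+\phi e(j)+\rho e(i)e(j)+DN_{ij}\qquad(i\ne j). \tag{15}$$
Since $\phi+\rho\le\frac52$, these numbers are positive for large $K$. So $\Pi$ is an irreducible generator.

Suppose that $\mathcal Q(v)=0$. By Lemma 7(iii), the three terms on the right of (10) are nonnegative, so all of them vanish. Hence
$$v=v^\circ+F\eta\quad\text{for some }\eta=(\tau,y).$$
For any $v$ of this form, Lemma 7 gives $\Lambda v=b^\circ+G\eta$ and $\Lambda^2v-\mathbf 1=c^\circ+H\eta$. Writing $s=1-\tau$, we obtain
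$$\mathcal Q(v)(i)=\big(a_i(\eta)+sa^\circ(i)\big)\big(b_i(\eta)+sb^\circ(i)\big)-\big(c_i(\eta)+sc^\circ(i)\big). \tag{16}$$

For the labels $(0,0,0)$ and $(\tau,0,0)$ of Group 1, the values of (16) differ by $\tau(1-\tau)b^\circ_+$. Thus $\tau\in\{0,1\}$. If $\tau=0$, the first of these values is $\delta\neq0$. Therefore $\tau=1$.

For $\tau=1$ and arbitrary $y$, expression (16) equals $\sigma\sigma'(p_jq_j-r_j)(y)$ on Group 2 and vanishes elsewhere. This proves (i) and (ii) for the map
$$\iota(y)=\Big(v^\circ+F\binom1y,\ b^\circ+G\binom1y\Big),$$
which is injective because $F$ has full column rank.

To obtain (a), first choose $\rho$ so small that $\phi+\rho<\varepsilon/2$. Then take $K$ large in (15).

To obtain (b), choose $\rho=\frac12$, so that $\phi=2$. Let $C$ be an integer bounding the moduli of the coefficients in (6). The explicit formulas in Lemmas 6 and 7 bound all implied constants by a fixed polynomial in $D$ and $C$. So $K$ can be taken to be a fixed integer power of $D+C$, which also bounds the entries of $F$ and $G$ polynomially. All labels are rational. The matrix (14) is obtained from them by a bounded number of matrix operations, including inversions, and these take polynomial time. ∎

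## 4. The closed-loop equilibria of Problem (M-GLQ)$^0$

We now give two games whose CAREs reduce to (7). In both, each control has two parts, $u_k=(\beta_k,\gamma_k)$.

**Game I.** The state $X$ and all $\beta_k,\gamma_k$ are scalar. With $\bar\beta=\beta_1-\beta_2$ and $\bar\gamma=\gamma_1-\gamma_2$,
$$\begin{aligned}\dot X&=-X+\bar\beta,\\ \ell_1&=X^2+X\beta_2-\beta_2\gamma_2-2\beta_2\bar\beta+\bar\beta^2+\bar\gamma^2,\\ \ell_2&=4X^2+X\beta_1+6X\gamma_1-2\gamma_1\bar\beta+\bar\beta^2+(\bar\beta+\bar\gamma)^2.\end{aligned}$$

**Proposition 8.** *Game I satisfies (H1). For every irreducible $\Pi$, its equilibrium gains are exactly*
$$\Theta_1(i)=\Theta_2(i)=\binom{P_1(i)}{P_2(i)},\qquad i\in\mathcal S, \tag{17}$$
*where $P_1=-w$, $P_2=v-\mathbf 1$ and $(v,w)\in\mathcal R(\Pi)$.*

**Proof.** We have $A=-1$, $Q^1=1$, $Q^2=4$ and $S^k_k=0$. The matrices $R^1_{11},R^1_{22},R^2_{11},R^2_{22}$ represent the positive definite forms
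$$\beta^2+\gamma^2,\qquad3\beta^2-\beta\gamma+\gamma^2,\qquad2\beta^2+\gamma^2,\qquad\beta^2+(\beta+\gamma)^2.$$
Condition (3) reads
$$\bar\beta-\beta_2+P_1(i)x=0,\qquad\bar\gamma=0,\qquad\gamma_1-2\bar\beta-\bar\gamma-P_2(i)x=0,\qquad\bar\beta+\bar\gamma=0.$$
Its unique solution is $u_1=u_2=(P_1(i)x,P_2(i)x)$. This proves (17) and the invertibility required in (H1).

For such a gain, $A+B\Theta(i)=-1$, so the gain is a stabilizer. Equation (4) becomes
$$\Pi P_1-P_1-P_1\circ P_2+\mathbf 1=0,\qquad\Pi P_2+4P_2+P_1+4\cdot\mathbf 1=0. \tag{18}$$
The substitution $w=-P_1$, $v=P_2+\mathbf 1$ turns (18) into (7). The claim follows from Proposition 2. ∎

The costs of Game I are indefinite in $(X,u_1,u_2)$. Two more state coordinates allow us to make them positive definite.

**Game II.** Now $X,\beta_k,\gamma_k\in\mathbb R^3$. For $X\in\mathbb R^3$ and $(\beta,\gamma)\in\mathbb R^3\times\mathbb R^3$, put
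$$\omega=\tfrac12(\beta-\gamma),\qquad\xi=\tfrac12(\beta+\gamma)-8X.$$
Subscripts on $X,\omega,\xi$ denote coordinates. Define quadratic forms in $(X,\beta,\gamma)$ by
$$\begin{aligned}f&=8\big(|X|^2+|\omega|^2+\xi_2^2+\xi_3^2\big)+X_3\xi_3+2X_2(\xi_2-\omega_1),\\ g&=2X_3\omega_2+5X_1\omega_1-\omega_1\xi_2-4\xi_2^2-X_1^2.\end{aligned}$$
The game is
$$\begin{aligned}\dot X&=-\tfrac12X-\beta_1-\gamma_2,\\ \ell_1&=(f+g)(X,\beta_2,\gamma_2)+\langle\beta_2,\beta_2+2\gamma_2\rangle+|\beta_1|^2+|\gamma_1-\gamma_2|^2,\\ \ell_2&=(f-g)(X,\beta_1,\gamma_1)+\langle\gamma_1,\gamma_1+2\beta_1\rangle+|\gamma_2|^2+|\beta_1-\beta_2|^2.\end{aligned}$$

**Proposition 9.** *Game II satisfies (H1), and $\ell_1,\ell_2$ are positive definite. For every irreducible $\Pi$, its equilibrium gains are exactly those of the form (17) with $P_1=8I+W+U$ and $P_2=8I+W-U$, where*
$$U=\begin{pmatrix}s&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad W=\begin{pmatrix}z&v&0\\v&0&0\\0&0&0\end{pmatrix}, \tag{19}$$
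*$(v,w)\in\mathcal R(\Pi)$, $s=w-4v$ and $z=8(I-\Pi)^{-1}(s\circ s+v\circ v)$.*

**Proof.** *Step 1: positivity.* Bound each mixed product in $f\pm g$ by means of $|ab|\le(a^2+b^2)/2$. The largest loss on a single square is $\frac{11}2$, and it occurs for $\xi_2^2$. Hence
$$f\pm g\ge\tfrac52\big(|X|^2+|\omega|^2\big). \tag{20}$$
Also $\langle\beta,\beta+2\gamma\rangle=3|\beta|^2-4\langle\beta,\omega\rangle\ge|\beta|^2-2|\omega|^2$. Therefore
$$\ell_1\ge\tfrac52|X|^2+\tfrac18|\beta_2-\gamma_2|^2+|\beta_2|^2+|\beta_1|^2+|\gamma_1-\gamma_2|^2,$$
so $\ell_1$ is positive definite. The same argument applies to $\ell_2$, using $\langle\gamma,\gamma+2\beta\rangle=3|\gamma|^2+4\langle\gamma,\omega\rangle$.

*Step 2: the CAREs.* Condition (3) reads
$$\beta_1=P_1(i)x,\qquad\gamma_1=\gamma_2,\qquad\gamma_2=P_2(i)x,\qquad\beta_2=\beta_1.$$
Its unique solution is again (17). Since $A=-\frac12I$ and $\ell_k$ contains no product of $X$ with $u_k$, assumption (H1) holds. Equation (4) becomes
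$$\langle(\Pi P_1-P_1)(i)x,x\rangle+f+g=0,\qquad\langle(\Pi P_2-P_2)(i)x,x\rangle+f-g=0, \tag{21}$$
with $f$ and $g$ evaluated at $(x,P_1(i)x,P_2(i)x)$.

The matrix $(I-\Pi)^{-1}=\int_0^\infty\exp(-t)\exp(t\Pi)\,dt$ is stochastic. By (20), every solution of (21) therefore has $P_k(i)\ge\frac52I$. Since $\ell_1$ is positive definite, (4) gives $(\mathcal L_\Theta P_1)(i)<0$. So every solution of (21) yields a stabilizer, and it remains to solve (21).

*Step 3: reduction to (7).* Write $P_1=8I+W+U$ and $P_2=8I+W-U$ with $U,W\in\mathcal D(\mathbb S^3)$. We suppress the regime $i$. Then $\omega=Ux$ and $\xi=Wx$, and (21) is equivalent to two identities in $x$:
$$\langle(\Pi W-W)x,x\rangle+8\big(|\omega|^2+\xi_2^2+\xi_3^2\big)+x_3\xi_3+2x_2(\xi_2-\omega_1)=0, \tag{22}$$
$$\langle(\Pi U-U)x,x\rangle+2x_3\omega_2+5x_1\omega_1-\omega_1\xi_2-4\xi_2^2-x_1^2=0. \tag{23}$$
The coefficient of $x_3^2$ in (22) gives
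$$\Pi W_{33}+8\big(U_{13}^2+U_{23}^2+U_{33}^2+W_{23}^2+W_{33}^2\big)=0.$$
Average this against the stationary law of $\alpha$, which is strictly positive. The first term drops out, so the five squared entries vanish in every regime.

The only term of (23) that still contains $x_3$ is $2x_3\omega_2$. Hence $U_{12}=U_{22}=0$. The coefficient of $x_2^2$ in (23) is then $-4W_{22}^2$, so $W_{22}=0$. The coefficient of $x_1x_3$ in (22) gives $(2\Pi-I)W_{13}=0$. A generator has no positive eigenvalue, so $W_{13}=0$.

Thus $U$ and $W$ have the shape (19) for some $s,v,z\in\mathbb R^D$. For matrices of this shape, $\omega=(sx_1,0,0)$, $\xi_2=vx_1$ and $\xi_3=0$. Identities (22) and (23) are then equivalent to
$$(I-\Pi)z=8(s\circ s+v\circ v),\qquad\Pi v=s,\qquad\Pi s+4s=v\circ(s+4v)+\mathbf 1.$$
The first equation determines $z$. With $w=s+4v$, the other two are (7). ∎

We can now prove the main result. We use the fact that deciding whether a system of quadratic equations with integer coefficients has a real solution is $\exists\mathbb R$-complete; see [10] and [7, Section 2.2]. The class $\exists\mathbb R$ contains $\mathrm{NP}$.

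**Theorem 10.** *The following statements hold for Game I and for Game II.*

*(i) For every irreducible $\Pi$, the set $\mathcal E(\Pi)$ is a real algebraic set. It is empty if $D=1$, and more generally if $\pi_{ij}=4/D$ for all $i\ne j$.*

*(ii) For every real algebraic set $V$ and every $\varepsilon>0$, there are an integer $D$ and an irreducible $D\times D$ generator $\Pi$ such that $\mathcal E(\Pi)$ is isomorphic to $V$ and $|D\pi_{ij}-4|<\varepsilon$ for all $i\ne j$.*

*(iii) It is $\exists\mathbb R$-complete to decide, given an irreducible rational generator, whether Problem (M-GLQ)$^0$ is closed-loop solvable.*

**Proof.** By Propositions 8 and 9, $\mathcal E(\Pi)$ is the image of $\mathcal R(\Pi)$ under a polynomial map with an affine left inverse. It is therefore a real algebraic set isomorphic to $\mathcal R(\Pi)$.

If $\pi_{ij}=4/D$ for $i\ne j$, then $\Lambda v=4\bar v\mathbf 1$, where $\bar v$ is the mean of the entries of $v$. The mean of the entries of $\mathcal Q(v)$ is then $4\bar v^2+1>0$. This proves (i).

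Statement (ii) follows from Lemma 3(i) and Theorem 4 with option (a).

For (iii), closed-loop solvability is equivalent to real solvability of the quadratic system (7), so the problem belongs to $\exists\mathbb R$. Conversely, Lemma 3(i) and Theorem 4 with option (b) turn any integer quadratic system into a rational generator in polynomial time. For this generator, $\mathcal E(\Pi)$ is nonempty exactly when the system has a real solution. ∎

For the scalar game, the equilibrium costs can be prescribed exactly, without passing to an isomorphic copy.

**Corollary 11.** *For Game I, let $\mathcal C(\Pi)\subseteq\mathbb R^2$ be the set of cost pairs $(J_1,J_2)$ of the equilibria with zero offset, at the initial pair $(x,i)=(1,1)$. A set $Z\subseteq\mathbb R^2$ equals $\mathcal C(\Pi)$ for some irreducible $\Pi$ if and only if $Z$ is semialgebraic.*

**Proof.** By Propositions 2 and 8,
$$\mathcal C(\Pi)=\{(-w(1),\,v(1)-1):(v,w)\in\mathcal R(\Pi)\}.$$
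Projections of semialgebraic sets are semialgebraic by the Tarski–Seidenberg theorem [2, Section 2.2], so this set is semialgebraic.

Conversely, by Lemma 3(ii), a semialgebraic set $Z$ is the projection onto $(y_1,y_2)$ of a set in product form in some $\mathbb R^d$. Add a variable $y_{d+1}$, and place the equation $(y_2+5)(-y_1)=y_{d+1}$ first in the list. The projection is unchanged. Theorem 4(ii) gives $v(1)=y_2+1$ and $w(1)=-y_1$, so $\mathcal C(\Pi)=Z$. ∎

**Remark 12.** Not every game is universal. Take the scalar game $\dot X=AX+u_1+u_2$ with $\ell_k=Q^kX^2+u_k^2$. Up to sign, the quadratic parts of its CAREs are $P_k(i)^2+2P_1(i)P_2(i)$, and these have no common nonzero complex zero. Bézout's theorem then bounds the number of equilibrium gains by $4^D$ for every generator. We do not know whether a game with a scalar state and positive definite costs can be universal. Note also that Theorem 10 describes the gains, and does not classify the nonzero offsets that may accompany a given gain.

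## 5. Examples

The first example is small enough to check by hand. The other two use the rational generators of Theorem 4(b).

**Example 13.** Neither game is closed-loop solvable with one regime, but two regimes can suffice. Take
$$\Pi=\frac16\begin{pmatrix}-1&1\\29&-29\end{pmatrix},\qquad v=\begin{pmatrix}0\\-6\end{pmatrix},\qquad w=\begin{pmatrix}-1\\5\end{pmatrix}.$$
Then $\Pi v=(-1,29)^\top=w-4v$ and $\Pi w=(1,-29)^\top=v\circ w+\mathbf 1$. So both games are closed-loop solvable. For Game I, Proposition 8 gives the equilibrium gain
$$\Theta_1(1)=\Theta_2(1)=\begin{pmatrix}1\\-1\end{pmatrix},\qquad\Theta_1(2)=\Theta_2(2)=\begin{pmatrix}-5\\-7\end{pmatrix}.$$

**Example 14.** The system $y_1y_1=y_3$, $y_2y_2=1-y_3$ yields a rational generator on $84$ regimes. Under it, the equilibrium gains of either game form a set isomorphic to a circle.

The system
$$y_1y_1=y_2,\qquad y_2y_2=y_3,\qquad y_1y_3=y_1+1$$
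yields a rational generator on $92$ regimes. The polynomial $y^5-y-1$ has exactly one real root, so either game has exactly one equilibrium gain. That root is an affine function of the entries of the gain, with rational coefficients. The polynomial is irreducible over $\mathbb Q$ with Galois group $S_5$. Hence some entry of the gain cannot be expressed by radicals.

**Example 15.** Numerical solutions of the CAREs are commonly assessed by their residuals, as in [14, Section 5]. Consider the system
$$\tfrac12\cdot\tfrac12=y_1,\qquad y_jy_j=y_{j+1}\quad(1\le j<d),\qquad y_dy_d=0,$$
which has no solution. It yields a rational generator on $D=22d+34$ regimes, of bit size polynomial in $D$, for which Game I is not closed-loop solvable.

However, the point $y_j=2^{-2^j}$ satisfies every equation except the last. Put $(v,w)=\iota(y)$, $P_1=-w$ and $P_2=v-\mathbf 1$. The entries of $P_1$ and $P_2$ are bounded by a polynomial in $D$. The gain (17) is a stabilizer and satisfies (3) exactly. By Theorem 4(ii), every residual in the CAREs (18) has modulus at most
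$$2^{-2^{d+1}},\qquad d=\frac{D-34}{22}.$$
Thus a stabilizing approximate solution of moderate size, with residuals doubly exponentially small in the number of regimes, does not guarantee that an equilibrium exists.
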